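# Fairness by Repetition: Equalized Odds When Lending Models Learn from Their Own Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mortgage models estimated on HMDA data measure equalized odds against past lending decisions. Once adopted, such a model supplies the labels for its successor. We study this process with a fixed applicant population and unlimited data. Any positive fairness penalty eventually equalizes denial rates across groups, so equalized odds turns into demographic parity. For flexible models with continuously distributed scores, a finite penalty leads to a rule that still distinguishes applicants. Exact parity behaves differently: it overcorrects at every refit, and on a finite set of applicant profiles almost every initial model converges to a lottery.

JEL Classification: C61, C62, G21, G28

Keywords: Mortgages, Fairness, Equalized odds, Retraining, Model collapse.

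## 1 Introduction

Fair-lending review is a recurring task. Lenders re-estimate their models, and a duty to search for less discriminatory alternatives (Black et al., 2024) would apply each time. Bell, Kakhbod, Nazemi, Stanton and Wallace (2026) offer a tool for this search, the Fairness-aware Additive Network (FAN). It minimizes cross-entropy plus a penalty on group differences in mean predicted denial probability, computed separately among denied and originated applications.

An unusual feature of their application is that the label, taken from Home Mortgage Disclosure Act (HMDA) records, is itself a lending decision. Equalized odds (EO) relative to such a label looks like a modest requirement, since it accepts the historical difference in denial rates as its benchmark. But if lenders adopt the fitted model, its decisions become the next benchmark. What does the procedure converge to?

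We answer this question with a fixed applicant population, unlimited data and a correctly specified model. Without the penalty, each model would reproduce itself exactly. All movement is therefore caused by the fairness requirement. We obtain three results.

First, repeated EO estimation produces demographic parity. For every positive penalty weight, the gap in denial rates tends to zero, as does the gap in the variance of predicted probabilities. This covers FAN once its output has an estimated floor and ceiling.

Second, for flexible models with continuously distributed scores, every finite penalty converges to a rule that still distinguishes applicants.

Third, imposing parity exactly destroys that information. On a finite set of at least five applicant profiles, almost every initial model converges to a rule that gives all applicants the same denial probability. This holds however weakly the inputs predict group membership, and however close the initial model is to an informative steady state.

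### Relation to the literature

**Static fairness criteria.** EO is due to Hardt et al. (2016), and Wachter et al. (2021) classify it as bias preserving. FAN's two soft parity conditions are the balance conditions of Kleinberg et al. (2017). They show that a score calibrated within groups can satisfy both only if base rates are equal or prediction is perfect. A model is calibrated for its own decisions, so our description of steady states is essentially their theorem. Our contribution is the dynamics: parity is reached from every start, perfect prediction is never approached, and exact parity almost never reaches an informative steady state.

**Long-run effects of fairness rules.** In Liu et al. (2018), Mouzannar et al. (2019) and Zhang et al. (2020), decisions change applicants' qualifications. Mishler and Dalmasso (2022) show that deployment can undo a predictor's fairness by shifting outcomes. Here applicants never change. Only the benchmark does.

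**Training on model output.** Taori and Hashimoto (2023) and Wyllie et al. (2024) study bias in data feedback loops. Shumailov et al. (2024) obtain model collapse from accumulated sampling and approximation errors, which are absent here. The closest collapse result is that of Mobahi et al. (2020), where repeated norm regularization shrinks a model toward zero. Our constraint is instead satisfied by a large family of informative models, and collapse occurs anyway. The mechanism resembles the zigzag of steepest descent (Akaike, 1959). To our knowledge, the convergence results below are new.

Section 2 sets up the model. Section 3 states the main results, Section 4 gives an explicit example, and Section 5 concludes. Proofs are in the Appendix.

## 2 Estimation methodology

Applicants have features $X$ and group $A\in\{0,1\}$, with shares $w_g=\Pr(A=g)>0$. Write $\mathbb E_g$ for expectation within group $g$, and set

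$$q=\Pr(A=1\mid X),\qquad r_1=\frac{q}{w_1},\qquad r_0=\frac{1-q}{w_0},\qquad h=r_1-r_0 .$$

Then $\mathbb E_1f-\mathbb E_0f=\mathbb E[hf]$ for functions $f$ of $X$. The weight $h$ vanishes only where $q$ equals the population share $w_1$.

A *model* is a denial probability $p=p(X)$ bounded away from 0 and 1. Its score is $s=\log\frac{p}{1-p}$, so $p=\sigma(s)$ for the logistic function $\sigma$. We identify models that agree almost surely. A constant model is a *lottery*, and any other model is *informative*. We track two disparities:

$$d(p)=\mathbb E_1p-\mathbb E_0p,\qquad v(p)=\mathbb E_1p^2-\mathbb E_0p^2 .$$

Demographic parity means $d=0$. Given $d=0$, the quantity $v$ is the gap in variances, a disparity of the kind emphasized by Fuster et al. (2022).

### 2.1 Deployment

A lender using $p$ denies an application when $s(X)+\varepsilon>0$. The standard logistic term $\varepsilon$ is independent of $(X,A)$ and represents discretion and inputs outside the public record. Recorded denials therefore satisfy $\Pr(Y=1\mid X,A)=p(X)$.

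Bell et al. (2026) evaluate a hard cutoff on $s$ alone. A rule deployed with no residual would match its own labels without error and pass the next EO test whatever its denial rates. We keep the residual so that the test has content.

### 2.2 Fairness objective

Suppose $p$ generates the labels, and let $m_g=\mathbb E_gp$. The soft true and false positive rates of a candidate $u$ are

$$\mu_{g1}=\frac{\mathbb E_g[pu]}{m_g},\qquad \mu_{g0}=\frac{\mathbb E_g[(1-p)u]}{1-m_g}.$$

Let $\Delta(u;p)\in\mathbb R^2$ have entries $\Delta_y=\mu_{1y}-\mu_{0y}$. The FAN penalty is $|\Delta|^2/4$. Starting from $p_0$ in a class $\mathcal M$, the lender repeatedly chooses

$$p_{t+1}\in\arg\min_{u\in\mathcal M}\ \mathbb E\big[-p_t\log u-(1-p_t)\log(1-u)\big]+\frac{\lambda}{4}\,|\Delta(u;p_t)|^2. \tag{1}$$

The case $\lambda=\infty$, which we call *exact parity*, imposes $\Delta=0$ as a constraint. A *steady state* is a model that (1) reproduces. We write $d_t=d(p_t)$ and $v_t=v(p_t)$.

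### 2.3 Model classes

A class is *closed under shrinkage* if, for every member $u$ and every $0<\epsilon<1$, it contains $(1-\epsilon)u$ and $(1-\epsilon)u+\epsilon$. Bounded FAN scores with output $\underline p+(\overline p-\underline p)\sigma(s)$, where $0\le\underline p<\overline p\le1$, form such a class. The floor and ceiling change neither the ranking of applicants nor the additive decomposition of the score.

The *flexible* class contains all models. For example, a FAN with two inputs and an unrestricted interaction is flexible.

## 3 Theoretical properties of repeated estimation

First, the historical gap in denial rates does not survive repetition.

**Proposition 1.** *Let $0<\lambda\le\infty$, let $\mathcal M$ be closed under shrinkage, and put $\kappa=\exp\mathbb E\log[p_0(1-p_0)]$. Every sequence satisfying (1) has*

$$\sum_{t\ge0}d_t^2\le\frac1{\kappa^2}\Big(d_0^2+\frac1\lambda\log\frac1{4\kappa}\Big),\qquad \sum_{t\ge0}v_t^2<\infty .$$

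*Under exact parity, $|d_{t+1}|\le(1-\kappa)|d_t|$. For every $\lambda>0$, the steady states are the models in $\mathcal M$ with $d=v=0$.*

Economically, a small weight cannot sustain a compromise between historical denial rates and equal ones. It only slows the transition. The bounds use first-order optimality in the floor and ceiling alone, so they do not require the network to be trained to a global optimum.

Proposition 1 does not say whether parity is reached by correcting the score or by erasing it. Our second result settles this for finite penalties.

**Proposition 2.** *Let the class be flexible and $0<\lambda<\infty$. If $(q(X),s_0(X))$ has a bounded joint density, then $p_t$ converges uniformly to an informative steady state.*

Each refit compresses scores for some applicants and spreads them for others. In terms of entropy, the two effects cancel to first order. A finite penalty makes the remaining losses summable.

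Third, this protection fails under exact parity.

**Proposition 3.** *Let the class be flexible and $h\ne0$ almost surely.*

*(i) Under exact parity, either $\operatorname{Var}(p_t)\to0$ or the path is* exceptional: *it converges uniformly to an informative steady state, and $|v_t|\le C|d_t|$ for some $C$ and all large $t$.*

*(ii) Suppose $X$ takes $n$ values, with $5\le n<\infty$. For Lebesgue-almost every $p_0\in(0,1)^n$, the exact-parity path converges to a lottery.*

*(iii) In the setting of (ii), for almost every $p_0$, the paths $p_t^\lambda$ with finite weights satisfy*

$$\lim_{\lambda\to\infty}\ \limsup_{t\to\infty}\ \operatorname{Var}(p_t^\lambda)=0 .$$

To see the mechanism, suppose denial rates are already equal. A steady state requires equal values of $\mathbb E_g[p_{t+1}^2]$. The constraint instead equalizes $\mathbb E_g[p_tp_{t+1}]$, holding the old labels fixed. The refit moves twice as far as necessary:

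$$v_{t+1}=-v_t+\mathbb E\big[h(p_{t+1}-p_t)^2\big].$$

The variance gap thus passes from one group to the other. Each correction also flattens the model irreversibly, and the process ends only when no variance remains. Collapse can be slow, since the loss per round is of second order in the gap. By comparison, a demographic-parity constraint does not depend on the labels, so it reaches a steady state after one refit.

## 4 Additional analysis: two neighborhoods

Propositions 2 and 3(ii) concern different populations. The following example displays both outcomes in a single population, with no exceptional parameter values.

Let $X=(U,N)$. The underwriting variable $U$ is uniform on $[-1,1]$, and the neighborhood $N=\pm1$ is an independent fair coin. Let $q=(1+\eta N)/2$, where $0<\eta\le1$ measures segregation. The initial model is $p_0=\sigma(\theta_NU)$, with slopes $\theta_+,\theta_->0$. Denial rates are equal from the outset, and $p_0$ is a steady state if the slopes agree.

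**Proposition 4.** *Suppose $\theta_+\ne\theta_-$. For every finite $\lambda>0$, the flexible model converges to an informative steady state. Under exact parity, $v_t$ changes sign at every date and $p_t\to\frac12$ in mean square. The exact-parity path does not depend on $\eta$.*

An arbitrarily small difference in slopes is therefore enough to eliminate the underwriting signal. A barely informative proxy does so as quickly as race itself.

## 5 Conclusions

When labels are lending decisions, the effect of a fairness rule depends on how often it is applied. Repeated EO estimation yields demographic parity. Enforcing it exactly can also remove all distinctions among applicants, even though every refit is optimal and every audit shows zero soft disparity.

The analysis assumes a group-neutral residual and full replacement of old labels. Propositions 2–4 concern flexible models, and we make no claim for restricted additive classes that are not closed under shrinkage. Within these limits, the results suggest that reviewers should track dispersion across model generations. Fit and parity against the latest labels will not reveal the cumulative loss.

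## Appendix: Omitted proofs

For one refit, write $p=p_t$, $p'=p_{t+1}$, $\delta=p'-p$ and $\Delta=\Delta(p';p)$. Primes denote next-period values. The symbols $\bar m$ and $\bar\mu_y$ denote unweighted averages over the two groups. Under exact parity, read $\lambda|\Delta|^2=0$ and $1/\lambda=0$.

### A.1 Proof of Proposition 1

*Step 1: a potential.* Replacing $p'$ by $(1-\epsilon)p'+\epsilon$ or $(1-\epsilon)p'$ multiplies $\Delta$ by $1-\epsilon$. Both replacements are feasible, so the right derivatives of the objective at $\epsilon=0$ are nonnegative. This gives

$$\mathbb E\frac p{p'}\le1-\frac\lambda2|\Delta|^2,\qquad \mathbb E\frac{1-p}{1-p'}\le1-\frac\lambda2|\Delta|^2. \tag{2}$$

Since $\log x\le x-1$, the geometric means $a_t=\exp\mathbb E\log p_t$ and $\tilde a_t=\exp\mathbb E\log(1-p_t)$ are nondecreasing. Note that $a_0\tilde a_0=\kappa$.

Let $\Phi(p)=-\mathbb E\log[4p(1-p)]\ge0$. Its integrand has second derivative at least 8. Expanding around $p'$ and using (2),

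$$\Phi(p)-\Phi(p')\ge\mathbb E\Big[2-\frac p{p'}-\frac{1-p}{1-p'}\Big]+4\mathbb E\delta^2\ge\lambda|\Delta|^2+4\mathbb E\delta^2 .$$

Summing over refits,

$$\sum_t\big(\lambda|\Delta^{(t)}|^2+4\mathbb E\delta_t^2\big)\le\Phi(p_0)=\log\frac1{4\kappa}. \tag{3}$$

*Step 2: the gaps.* We have $m_g'=m_g\mu_{g1}+(1-m_g)\mu_{g0}$ and $\mathbb E_g[pp']=m_g\mu_{g1}$. With $J=\bar\mu_1-\bar\mu_0$, differencing across groups gives

$$d'=Jd+\bar m\Delta_1+(1-\bar m)\Delta_0,\qquad \mathbb E[hpp']=\bar\mu_1d+\bar m\Delta_1. \tag{4}$$

For nonnegative functions, $\mathbb E_0+\mathbb E_1\ge\mathbb E$. Jensen's inequality and Step 1 then give

$$1-J\ge\tfrac12\mathbb E[p(1-p')+(1-p)p']\ge\kappa,$$

$$1+J\ge\tfrac12\mathbb E[pp'+(1-p)(1-p')]\ge\tfrac12(a_0^2+\tilde a_0^2)\ge\kappa .$$

Hence $|d'|\le(1-\kappa)|d|+|\Delta|$. Young's convolution inequality and (3) yield the bounds on $d_t$. Also,

$$|v|=\big|\mathbb E[hpp']-\mathbb E[hp\delta]\big|\le|d|+|\Delta|+\|h\|_2\|\delta\|_2,$$

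so $v_t$ is square summable.

*Step 3: steady states.* Applying these bounds to a constant sequence gives $d=v=0$. Conversely, if $d=v=0$, then $\Delta(p;p)=0$. Since $p$ uniquely minimizes the cross-entropy term, (1) returns $p$. □

### A.2 Two lemmas for the flexible class

Define

$$\chi_1=\frac{r_1}{m_1}-\frac{r_0}{m_0},\qquad \chi_0=\frac{r_1}{1-m_1}-\frac{r_0}{1-m_0},\qquad c=(c_0,c_1)=\big((1-p)\chi_0,\ p\chi_1\big).$$

Then $\Delta(u;p)=\mathbb E[cu]$ and $\mathbb Ec=0$. Each $\chi_y$ is a strictly increasing affine function of $q$. Since $r_g\le1/w_g$, Jensen's inequality gives $m_g\ge a_0^{1/w_g}$ and $1-m_g\ge\tilde a_0^{1/w_g}$. Thus $c$ is uniformly bounded along any path.

**Lemma 1.** *Problem (1) has a unique solution. For some $\gamma\in\mathbb R^2$, it satisfies*

$$\frac p{p'}-\frac{1-p}{1-p'}=\tau:=\gamma\cdot c,\qquad \Delta=\frac{2\gamma}{\lambda}. \tag{5}$$

*Conversely, (5) implies optimality. The first equation is equivalent to $\delta=-p'(1-p')\tau$.*

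*Proof.* Let $u(p,\tau)$ minimize $-p\log u-(1-p)\log(1-u)+\tau u$ over $(0,1)$. It is the unique root of the first equation in (5), and it is analytic with $\partial_\tau u<0$.

Let $D(\gamma)$ be the expected minimum value at $\tau=\gamma\cdot c$. Its gradient is $\mathbb E[c\,u(p,\tau)]$. Testing $u=\frac12-\frac14\operatorname{sign}\tau$ gives $D(\gamma)\le\log4-\frac14\mathbb E|\tau|$. Since $D$ depends on $\gamma$ only through $\tau$, the function $D(\gamma)-|\gamma|^2/\lambda$ attains its maximum, including when $\lambda=\infty$. At a maximizer, $p'=u(p,\tau)$ is a model satisfying (5).

Any such $p'$ uniquely minimizes cross-entropy plus $\gamma\cdot\Delta$. Under exact parity, the added term vanishes on the feasible set. For finite $\lambda$, it is the tangent to the convex penalty, up to a constant. In both cases $p'$ uniquely solves (1). □

**Lemma 2.** *Let $h\ne0$ almost surely and $0<\lambda\le\infty$. Either $\operatorname{Var}(p_t)\to0$, or $s_t$ converges uniformly to the score of an informative steady state.*

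*Proof.* Suppose $\limsup\operatorname{Var}(p_t)>2V>0$. In Steps 1 and 2, consider large dates with $\operatorname{Var}(p_t)\ge V$. All $O(\cdot)$ terms are uniform in $X$ and in these dates. Put

$$e=(1,p)^\top,\qquad G=\mathbb E[p(1-p)h^2ee^\top],\qquad z=(d,v/2)^\top .$$

Define $\beta$ by $e^\top\beta=\gamma_1p/\bar m+\gamma_0(1-p)/(1-\bar m)$. Then $|\beta|$ and $|\gamma|$ are comparable, and

$$\tau=h\,e^\top\beta+O(|d||\gamma|).$$

*Step 1: nondegeneracy.* The matrix $\mathbb E[ee^\top]$ has determinant at least $V$ and trace at most 2. So for any unit vector $b$, the variable $(e^\top b)^2\le2$ has mean at least $V/2$. It is therefore at least $V/4$ with probability at least $V/8$.

Because $\Phi(p_t)\le\Phi(p_0)$ and $h\ne0$, Markov's inequality gives a fixed $\epsilon_0>0$ such that $|h|$, $p(1-p)$ and $p'(1-p')$ all exceed $\epsilon_0$ outside a set of probability $V/16$.

Intersecting the two events shows that $G^{-1}$ is uniformly bounded. Taking $b$ parallel to $\beta$, and using $\delta=-p'(1-p')\tau$ and $d_t\to0$, also gives $|\gamma|=O(\|\delta\|_2)$. In particular, $\gamma$ tends to zero along these dates.

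*Step 2: expansion.* By (5), $p/p'=1+\tau(1-p')$ and $(1-p)/(1-p')=1-\tau p'$. Hence

$$s'-s=-\tau+O(|\gamma|^2),\qquad \delta=-p(1-p)\tau+O(|\gamma|^2).$$

It follows that

$$z'-z=\mathbb E[he\delta]+O(|\gamma|^2)=-G\beta+O(|\gamma|^2+d^2). \tag{6}$$

With the bounded row vector $\Psi=h\,e^\top G^{-1}$, we obtain

$$s'-s=\Psi(z'-z)+O(|\gamma|^2+d^2). \tag{7}$$

At consecutive dates of this kind, $\|\Psi'-\Psi\|_\infty=O(\|\delta\|_\infty)=O(|\gamma|)$.

*Step 3: convergence.* Suppose the variance is at least $V$ on $[t_1,t_2]$. Summing (7) by parts gives

$$\|s_{t_2+1}-s_{t_1}\|_\infty\le C\Big(\sup_{t\ge t_1}|z_t|+\sum_{t\ge t_1}\big(\|\delta_t\|_2^2+|z_t|^2\big)\Big).$$

By (3) and Proposition 1, the right side tends to zero as $t_1\to\infty$. Choose a late $t_1$ with variance above $2V$. By induction, the variance never again falls below $V$. The same bound then shows that $s_t$ is uniformly Cauchy. Its limit is bounded and nonconstant, and the corresponding model has $d=v=0$. □

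### A.3 Proof of Proposition 2

*Step 1: the change in scores.* Put $b_y=\gamma_y\chi_y$, a function of $q$. By (5), we can define

$$Z=p\Big(\frac1{p'}-b_1\Big)=(1-p)\Big(\frac1{1-p'}+b_0\Big),\qquad R=\frac p{p'}+\frac{1-p}{1-p'}-1>0 .$$

For fixed $q$, equation (5) makes $s'$ a smooth function of $s$. Implicit differentiation gives $\partial s'/\partial s=Z/R$.

Let $H_t$ be the differential entropy of $s_t$ conditional on $q$. It is finite at $t=0$, because $(q,s_0)$ has a bounded density on a bounded set. Call a refit *regular* if $\log|Z|$ is integrable and, for almost every $q$, $Z$ has no zero as $p$ ranges over $(0,1)$. At a regular refit, the change-of-variables formula gives

$$H_{t+1}=H_t+\mathbb E\log|Z|-\mathbb E\log R. \tag{8}$$

*Step 2: every refit is regular.* If $\gamma=0$, then $Z=1$. Otherwise consider the polynomial

$$\varphi(q)=1-(1+b_0)(1-b_1).$$

It is not identically zero, since two affine functions with product 1 must both be constant.

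Substitute $b_1=1/p'-Z/p$ and $b_0=Z/(1-p)-1/(1-p')$. The resulting polynomial in $Z$ has no constant term. Thus $Z\ne0$ whenever $\varphi(q)\ne0$. Moreover, $|\varphi(q)|\le C_t|Z|$ almost surely, because $Z$ is bounded and $p,p'$ are bounded away from 0 and 1. Since $q$ has a bounded density, $\log|\varphi(q)|$ is integrable, and so is $\log|Z|$.

*Step 3: entropy losses are summable.* Since $\mathbb Ec=0$, the two expressions for $Z$ and (2) give

$$\bar Z:=\mathbb EZ=\mathbb E\frac p{p'}=\mathbb E\frac{1-p}{1-p'}\le1,\qquad \mathbb ER=2\bar Z-1 .$$

Averaging the same expressions with weights $p'$ and $1-p'$ gives

$$Z-1=-b_1pp'+b_0(1-p)(1-p')=O(|\gamma|).$$

By (3) and (5), the sum of $|\gamma|^2$ over all refits is at most $\lambda\Phi(p_0)/4<\infty$. So $|Z-1|\le\frac12$ at all large dates. At those dates, $\log Z\ge(Z-1)-(Z-1)^2$ and $-\log R\ge1-R$, so (8) yields

$$H_{t+1}-H_t\ge(1-\bar Z)-\mathbb E(Z-1)^2\ge-C|\gamma|^2 .$$

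Therefore $\inf_tH_t>-\infty$.

The conditional entropy of $p_t$ is $H_t+\mathbb E\log[p_t(1-p_t)]\ge H_t+\log\kappa$. The Gaussian maximum-entropy bound now gives

$$\operatorname{Var}(p_t)\ge\frac{\kappa^2\exp(2H_t)}{2\pi\mathrm e},$$

which is bounded away from zero. Since $q$ has a density, $h\neq0$ almost surely, and Lemma 2 completes the proof. □

### A.4 Proof of Proposition 3

Under exact parity, (4) and $p^2+p'^2=2pp'+\delta^2$ give

$$d'=Jd,\qquad v'=-v+2\bar\mu_1d+\mathbb E[h\delta^2]. \tag{9}$$

**Part (i).** Suppose the variance does not tend to zero. Then the path converges by Lemma 2, and the estimates in that proof hold at all large dates.

By (9), $z'-z=(0,-v)^\top+O(|d|+|\gamma|^2)$. Equation (6) then gives $|\gamma|=O(|v|+|d|)$ and

$$\delta=-v\,p(1-p)\Psi_2+O(|d|+v^2),$$

where $\Psi_2$ is the second entry of $\Psi$. Put $k=\mathbb E[hp^2(1-p)^2\Psi_2^2]$. This coefficient is bounded, $k'-k=O(|v|+|d|)$, and

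$$v'=-v+kv^2+O(|d|+|v|^3).$$

We remove the quadratic term by the usual normal-form substitution for an eigenvalue of $-1$ (Kuznetsov, 2004). For $\zeta=v-kv^2/2$,

$$\zeta'=-\zeta+O(|d|+|v|^3).$$

At large dates $|\zeta|$ and $|v|$ are comparable, so

$$|\zeta_t|\le|\zeta_{t+1}|+Cv_t^2|\zeta_t|+C|d_t| .$$

Let $M_t=\sup_{j\ge t}|\zeta_j|$. Summing forward, and using $\zeta_t\to0$ and the contraction of $d_t$,

$$M_t\le CM_t\sum_{j\ge t}v_j^2+\frac C\kappa|d_t| .$$

By Proposition 1, the coefficient of $M_t$ on the right is eventually below $\frac12$. Hence $|v_t|=O(|d_t|)$.

**Part (ii).** Let $T$ be the exact-parity update on $\Omega=(0,1)^n$. Each path stays in a compact subset of $\Omega$, since $\Phi$ is nonincreasing. If its variance tends to zero, it converges to the constant $\lim a_t$.

It remains to show that exceptional starting points form a null set. We may assume that an informative steady state exists, since otherwise there are none. We find local null sets and pull them back, as in the saddle-avoidance argument of Lee et al. (2016), although here no eigenvalue exceeds 1 in modulus.

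*Step 1: smoothness.* Let $\Omega^\circ$ be the open set on which $c_0$ and $c_1$ are linearly independent. The multiplier solves $\mathbb E[c\,u(p,\gamma\cdot c)]=2\gamma/\lambda$. On $\Omega^\circ$, the left side has a negative definite derivative in $\gamma$. So the update is analytic in $(p,1/\lambda)$ there, including at $1/\lambda=0$.

Outside $\Omega^\circ$, we have $\gamma\cdot c\equiv0$ for some $\gamma\ne0$. Neither $\chi_y$ vanishes identically, so both entries of $\gamma$ are nonzero. The identity

$$m_0m_1\chi_1+(1-m_0)(1-m_1)\chi_0=h$$

shows that $\chi_0$ and $\chi_1$ have no common zero. Therefore $p=\gamma_0\chi_0/(\gamma_0\chi_0-\gamma_1\chi_1)$, a smooth function of the three numbers $m_0$, $m_1$ and $\gamma_1/\gamma_0$. The complement of $\Omega^\circ$ thus has dimension at most $3\le n-2$. It is null, and $\Omega^\circ$ is connected.

*Step 2: preimages of null sets.* Let $p^*$ be an informative steady state. The functions $h$ and $hp^*$ are linearly independent. Hence $p^*\in\Omega^\circ$, and $(d,v)$ has rank two there.

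Near $p^*$, the steady states form a manifold of dimension $n-2$, which $T$ fixes pointwise. By (9), the other two eigenvalues of $DT(p^*)$ are $-1$ and

$$J=\frac{\operatorname{Var}(p^*)}{\bar m(1-\bar m)}\in(0,1).$$

So $DT(p^*)$ is invertible and diagonalizable, with spectral radius 1. By analyticity and connectedness, $\det DT\ne0$ almost everywhere. Preimages of null sets under $T$ are therefore null.

*Step 3: local null sets.* Fix $p^*$ and a rational $\rho\in(0,1)$. In a norm adapted to the eigenvectors, $T$ has Lipschitz constant $L<1/\rho$ on a small open ball $\mathcal N$ around $p^*$. For $\epsilon>0$, let

$$E=\{p:\ T^tp\in\mathcal N\ \text{ and }\ |d(T^tp)|+|v(T^tp)|\le\epsilon\rho^t\ \text{ for all }t\ge0\}.$$

Define the smooth functions $\nu=2\bar\mu_1/(1+J)$ and $f=v-\nu d$. Equation (9) gives

$$f\circ T=-f+Q,\qquad Q=\mathbb E[h\delta^2]-(\nu\circ T-\nu)Jd .$$

Thus $f(p)=\sum_t(-1)^tQ(T^tp)$ on $E$.

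Each term of $Q$ is a product of two smooth functions that vanish at steady states. For small $\mathcal N$, each factor is Lipschitz and $O(|d|+|v|)$. Hence, for $p,\tilde p\in E$,

$$|f(p)-f(\tilde p)|\le\sum_tC\epsilon\rho^tL^t\|p-\tilde p\|=\frac{C\epsilon}{1-\rho L}\|p-\tilde p\| .$$

On the other hand, $\nabla f(p^*)=\nabla v-\nu\nabla d\ne0$. For small $\mathcal N$, the derivative of $f$ in some fixed direction is bounded below by a positive constant. For small $\epsilon$, every line in that direction therefore meets $E$ at most once. By Fubini's theorem, the Borel set $E$ is null.

*Step 4: conclusion.* For each rational $\rho$, countably many balls $\mathcal N$ cover the informative steady states. By part (i), an exceptional path converges to such a state with $|d_t|+|v_t|=O((1-\kappa)^t)$. Taking $\rho>1-\kappa$, the path eventually enters one of the corresponding sets $E$. Steps 2 and 3 show that such starting points form a null set.

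**Part (iii).** If there is no informative steady state, Lemma 2 gives the result. Otherwise, by part (ii) and its Steps 1 and 2, almost every exact-parity path stays in $\Omega^\circ$ and converges to a lottery. For such a path, $p_t^\lambda\to p_t^\infty$ as $\lambda\to\infty$ at each fixed $t$.

Let $\Gamma=1-a-\tilde a$, with the geometric means of Appendix A.1. This function is continuous, vanishes at lotteries, and is nonincreasing along every path. Furthermore,

$$\Gamma(p)\ge\mathbb Ep-a=a\,\mathbb E\Big[\frac pa-1-\log\frac pa\Big]\ge\frac a2\operatorname{Var}(p),$$

where the last step uses $(-\log x)''\ge1$ on $(0,1]$. So for every fixed $j$,

$$\limsup_{t\to\infty}\operatorname{Var}(p_t^\lambda)\le\frac{2\,\Gamma(p_j^\lambda)}{a_0}.$$

Let $\lambda\to\infty$, and then $j\to\infty$. □

### A.5 Proof of Proposition 4

Put $\xi=p-\frac12$ and $\omega=p'(1-p')$. Here $h=2\eta N$. By symmetry and uniqueness, $\xi_t$ is odd in $U$ at every date. Hence $m_g=\frac12$, $d_t=0$ and

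$$\Delta_1=-\Delta_0=4\eta\,\mathbb E[N\xi\xi'].$$

By (5), $\tau$ is also odd, which forces $\gamma_0=-\gamma_1$. With $b=8\eta\gamma_1$, we get

$$\tau=bN\xi,\qquad \xi'=\xi(1-bN\omega),\qquad b\,\mathbb E[N\xi\xi']\ge0 .$$

We claim that $|b|<4$ and $\xi\xi'>0$ almost surely. Assume inductively that $\xi\ne0$ almost surely. The claim is immediate if $b=0$, so let $b\ne0$.

The left side of the first equation in (5) decreases in $p'$ and equals $4\xi$ at $p'=\frac12$. So $\xi\xi'$ has the sign of $4-bN$. This is positive in the neighborhood with $bN<0$. The inequality $b\,\mathbb E[N\xi\xi']\ge0$ then forces it to be positive in the other neighborhood as well, proving the claim.

*Finite $\lambda$.* In the notation of Appendix A.3,

$$\frac Z{p(1-p)}=\frac1\omega-bN\ge4-|b|>0 .$$

Every refit is therefore regular, and $H_0$ is finite. Step 3 of that proof applies and gives an informative limit.

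*Exact parity.* The constraint $\mathbb E[N\xi\xi']=0$ gives

$$\mathbb E[N\xi^2]=b\,\mathbb E[\omega\xi^2],\qquad \mathbb E[N\xi'^2]=-b\,\mathbb E[\omega\xi\xi'].$$

Since $v=2\eta\,\mathbb E[N\xi^2]$ and $v_0\ne0$, the gap $v_t$ alternates in sign and never vanishes. Because $d_t=0$, the path cannot be exceptional. Proposition 3(i) gives $\mathbb E\xi_t^2\to0$. Finally, neither the loss nor the constraint depends on $\eta$. □
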